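# The Exact Minimax Regret of First-Order Riemannian Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Hadamard manifold with sectional curvature at least $\kappa$, Riemannian Online Gradient Descent (R-OGD) has regret $O(DL\sqrt{\zeta T})$, where $\zeta$ depends on $\kappa$ and on the diameter $D$. Fukushima, Hirai and Ito (2026) proved that this order is tight for R-OGD and conjectured that it is tight for every first-order algorithm. We determine the first-order minimax regret under their assumptions exactly, for every horizon, curvature bound and diameter. It equals $L\,V_T(D/\sqrt2)$, where $V_T$ is an explicit maximum over chains of $T$ hyperbolic right triangles. R-OGD attains this value with predetermined step sizes that *increase* over time. The lower bound covers all first-order algorithms and is proved on iterated warped products. Hyperbolic space is strictly easier, by a factor tending to $2^{3/4}$. We also prove the conjectured bound on every Hadamard manifold of curvature at most $\kappa$ and of any fixed dimension $n\ge2$. On hyperbolic balls, this last bound is sharp up to a factor $1-O(\log n/n)$, uniformly in the horizon and the curvature.

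## 1 INTRODUCTION

In Online Convex Optimization (OCO), a player chooses points $x_1,\dots,x_T$ from a convex set $\mathcal K$, and an adversary answers each $x_t$ with a convex loss $f_t$. The player is judged by the regret

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{Reg}_T=\max_{u\in\mathcal K}\mathrm{Reg}_T(u).$$

The Euclidean game has an exact solution. For $L$-Lipschitz losses on a ball of radius $r$ in dimension at least three, its value is $rL\sqrt T$ (Abernethy et al., 2008). Online gradient descent (Zinkevich, 2003) attains this value with a constant step size.

Less is known when $\mathcal K$ lies in a Hadamard manifold and the losses are geodesically convex. Wang et al. (2023) bounded the regret of R-OGD by $\frac32DL\sqrt{\zeta T}$, with $\zeta$ as in (3) below. Fukushima et al. (2026) proved a lower bound of the same order for R-OGD and conjectured it for all first-order algorithms. The offline lower bounds of Wu et al. (2026) and Criscitiello (2026) now imply this order for deterministic algorithms on hyperbolic spaces whose dimension exceeds $T$. These results hold up to large constant factors, so they identify neither the best algorithm nor the hardest geometry.

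**Research Question:**

*What is the exact value of the first-order game under a curvature bound? Which algorithm attains it, and which manifolds force it?*

### 1.1 Contributions

Fix $\kappa<0$ and let $k=\sqrt{|\kappa|}$. For $s\ge s'\ge0$, define

$$\ell(s,s')=s\sqrt{1-\frac{\sinh^2(ks')}{\sinh^2(ks)}},\qquad \ell(0,0)=0,\tag{1}$$

$$V_T(r)=\max\Big\{\sum_{t=1}^T\ell(s_t,s_{t+1})\ :\ r=s_1\ge s_2\ge\dots\ge s_{T+1}=0\Big\}.\tag{2}$$

Our main contribution (Theorem 3) is that, under the assumptions of Fukushima et al. (2026), **the first-order minimax regret equals $L\,V_T(D/\sqrt2)$ for every $T\ge1$.** When $\zeta$ and $T/\zeta$ tend to infinity, this value is $(18^{-1/4}+o(1))DL\sqrt{\zeta T}$. Both halves of the equality are new. The upper bound rests on a comparison inequality that loses nothing on hyperbolic right triangles. The lower bound uses manifolds that mix flat and hyperbolic directions.

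Our second contribution concerns individual manifolds. On a hyperbolic ball of radius $r$ and dimension at least $T$, the deterministic minimax regret is exactly $LV_T(r)$, and the optimal R-OGD schedule is unique (Theorem 4). On every Hadamard manifold of dimension $n\ge 2$ and curvature at most $\kappa$, a ball of radius $r$ forces regret $c_nLV_T(r)$, where $c_n\ge1/8$ and $c_n\to1$ (Theorem 5). This proves the conjecture already in the hyperbolic plane.

Table 1: Regret bounds with first-order feedback. The earlier lower bounds that involve $\zeta$ require $T$ to be at least of order $\zeta$.

| | Earlier work | This paper |
|---|---|---|
| Upper bound | $\frac32DL\sqrt{\zeta T}$ (Wang et al., 2023) | $LV_T(D/\sqrt2)$ |
| Lower bound, worst manifold | $\Omega(DL\sqrt{\zeta T})$, deterministic algorithms (from Wu et al., 2026; Criscitiello, 2026) | $LV_T(D/\sqrt2)$, all algorithms |
| Lower bound, hyperbolic plane | $\frac1{128}DL\sqrt{\zeta T}$, R-OGD only (Fukushima et al., 2026) | $\frac1{48}DL\min\{T,\sqrt{\zeta T}\}$, all algorithms |

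The exact value reveals three facts that order bounds cannot show:

- R-OGD is exactly minimax optimal among first-order algorithms, with strictly increasing step sizes.
- For a given diameter, constant curvature $\kappa$ is not the hardest geometry with curvature in $[\kappa,0]$.
- First-order feedback is strictly worse than full information for every $\kappa<0$ and every $T\ge2$.

### 1.2 Related Work

The factor $\zeta$ entered the analysis of first-order methods through the triangle comparison inequality of Zhang and Sra (2016), which Wang et al. (2023) carried over to online learning. With full information, regret $O(DL\sqrt T)$ is achievable regardless of curvature (Roux et al., 2025; Fukushima et al., 2026). For Euclidean projected gradient descent, exact regret and uniqueness of optimal step sizes are studied in the recent preprint arXiv:2612.44646.

The closest lower bounds are offline. Criscitiello and Boumal (2023) introduced nested hyperbolic right triangles, with the recurrence $\sinh s_{t+1}=\sin\theta\,\sinh s_t$. They used them to prove an $\Omega(\zeta/\varepsilon^2)$ query bound for a restricted class of methods. Wu et al. (2026) and Criscitiello (2026) extended that bound to all deterministic methods, in dimension linear in the number of queries.

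We borrow three ideas from these papers. The chains in (2) are those of Criscitiello and Boumal with the angle allowed to vary, and the adversary in Theorem 4 is an online form of their construction as adapted by Wu et al. The loss in Lemma 3 is an infimal convolution of the kind used by Wu et al. (2026, Lemmas 5.3 and 5.4). The vector in Lemma 4 is a warped-product analogue of the gradient of the hyperbolic lifting in Criscitiello (2026, Section 5).

Theorem 5 follows the information-theoretic method for stochastic lower bounds (Raginsky and Rakhlin, 2011). Hamilton and Moitra (2021) applied an argument of this type to noisy gradients in the hyperbolic plane.

## 2 PRELIMINARIES

A Hadamard manifold $\mathcal M$ is a complete, simply connected Riemannian manifold with nonpositive sectional curvature. We write $d$ for its distance, $B(p,r)$ for a closed ball, and $\mathbb H^n_\kappa$ for the $n$-dimensional hyperbolic space of curvature $\kappa$. A set is *g-convex* if it contains the geodesic between any two of its points. A function is *g-convex* if it is convex along geodesics. We write $g\in\partial f(x)$ if $f(y)\ge f(x)+\langle g,\exp_x^{-1}y\rangle$ for all $y$ in the domain. Define

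$$\zeta(\kappa,s)=ks\coth(ks),\qquad \zeta(\kappa,0)=1,\qquad \zeta=\zeta(\kappa,D).\tag{3}$$

We use the following standard facts about Hadamard manifolds (Bridson and Haefliger, 1999, Part II; Lee, 2018, Chapters 11 and 12).

**(F1)** The distance is jointly convex along pairs of geodesics. The map $\exp_x^{-1}$ and the projection $\mathcal P_{\mathcal K}$ onto a closed g-convex set are 1-Lipschitz. The function $d^2(\cdot,u)$ is smooth, with gradient $-2\exp_x^{-1}u$ at $x$.

**(F2)** Suppose the curvature is at least $\kappa$, and let $\rho=d(\cdot,u)$. Away from $u$,
$$\tfrac12\nabla^2(\rho^2)(\xi,\xi)\le\zeta(\kappa,\rho)\|\xi\|^2-(\zeta(\kappa,\rho)-1)\langle\nabla\rho,\xi\rangle^2,$$
with equality in $\mathbb H^n_\kappa$.

**(F3)** Suppose the curvature is at most $\kappa'\le0$. Given two sides of a geodesic triangle and the angle between them, the third side is at least as long as in the plane of constant curvature $\kappa'$.

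## 3 PROBLEM SETTINGS

We use the protocol of Fukushima et al. (2026). The player knows $\mathcal M$, $\mathcal K$, $T$, $L$ and $\kappa$. In round $t$ it picks $x_t\in\mathcal K$, possibly at random. The adversary then picks $f_t$, which may depend on $x_1,\dots,x_t$. Under *full-information feedback*, the player sees $f_t$. Under *first-order feedback*, it sees $f_t(x_t)$ and a subgradient $g_t\in\partial f_t(x_t)$ selected by the adversary.

**Assumption 1.** *Each $f_t$ is g-convex and $L$-Lipschitz, and $\|g_t\|\le L$.*

**Assumption 2.** *The set $\mathcal K$ is compact and g-convex, with diameter $D>0$.*

**Assumption 3.** *The manifold $\mathcal M$ is Hadamard, with sectional curvature in $[\kappa,0]$ for some $\kappa<0$.*

The bound on $\|g_t\|$ is automatic at interior points and is also used in the earlier analyses. The losses in our lower bounds are g-convex and $L$-Lipschitz on all of $\mathcal M$.

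The first-order minimax regrets of an instance and of the whole class are

$$\mathcal R_T(\mathcal M,\mathcal K)=\inf_{\text{player}}\ \sup_{\text{adversary}}\mathbb E[\mathrm{Reg}_T],\qquad \mathcal R_T^*=\sup_{(\mathcal M,\mathcal K)}\mathcal R_T(\mathcal M,\mathcal K).$$

The last supremum is over all finite-dimensional instances satisfying Assumptions 2 and 3 with the given $D$ and $\kappa$.

## 4 ANALYSIS OF RIEMANNIAN ONLINE GRADIENT DESCENT

This section recalls the known bounds for R-OGD and then proves the sharp one.

> **Algorithm 1** R-OGD (Wang et al., 2023)
>
> **Require:** $x_1\in\mathcal K$ and step sizes $\alpha_1,\dots,\alpha_T\ge0$.
>
> **for** $t=1,\dots,T$: play $x_t$, receive $g_t$, and set $x_{t+1}=\mathcal P_{\mathcal K}\big(\exp_{x_t}(-\alpha_tg_t)\big)$.

### 4.1 Review of Existing Results

**Theorem 1** (Wang et al., 2023, Theorem 5; Fukushima et al., 2026, Theorem 3)**.** *Under Assumptions 1–3, R-OGD with $\alpha_t=D/(L\sqrt{\zeta t})$ satisfies $\mathrm{Reg}_T\le\frac32DL\sqrt{\zeta T}$. Conversely, let $kD\ge1$ and $T\ge\max\{2,\zeta\}$. For every predetermined schedule, there are an instance in $\mathbb H^2_\kappa$ and an initial point for which R-OGD has $\mathrm{Reg}_T\ge\frac1{128}DL\sqrt{\zeta T}$.*

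The conditions and the constant in the converse are those appearing in its proof. The proof of the upper bound charges $\zeta(\kappa,D)$ in every round. This is wasteful, because an adversary that accumulates regret also draws the iterates toward the comparator, where the factor $\zeta(\kappa,d(x_t,u))$ is smaller.

### 4.2 Sharp Regret Upper Bound for R-OGD

Consider a right triangle in $\mathbb H^2_\kappa$ with hypotenuse $s$ and one leg $s'$. Its other leg $\eta=\eta(s,s')$ satisfies

$$\cosh(k\eta)=\cosh(ks)/\cosh(ks').$$

If $\theta$ is the angle opposite $s'$, then $\ell(s,s')=s\cos\theta$. The next proposition collects the properties of (2) that we need. Proofs omitted from the main text are in the appendices.

**Proposition 1.** *Let $r>0$ and $\bar\zeta=\frac2{r^2}\int_0^rs\,\zeta(\kappa,s)\,ds$.*

*(i) Every maximizer in (2) satisfies $s_1>\dots>s_T>0$, and the legs $\eta_t=\eta(s_t,s_{t+1})$ satisfy $\eta_1<\dots<\eta_T$.*

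*(ii) The function $V_T$ is strictly increasing, and $V_T(r)>r\sqrt T$ for $T\ge2$.*

*(iii) We have $\frac23\zeta(\kappa,r)\le\bar\zeta\le\zeta(\kappa,r)$ and*
$$r\sqrt{\frac{\bar\zeta}{T}}\ \sum_{j=1}^T\sqrt{\frac j{j+\bar\zeta}}\ \le\ V_T(r)\ \le\ r\min\Big\{T,\sqrt{\bar\zeta T}\Big\}.$$

In particular, $V_T(r)\sim r\sqrt{\bar\zeta T}$ as $T/\bar\zeta\to\infty$. Moreover, $\bar\zeta\sim\frac23kr$ as $kr\to\infty$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $(s_t)$ be a maximizer in (2). Then R-OGD with $\alpha_t=\eta(s_t,s_{t+1})/L$ satisfies*
$$\mathrm{Reg}_T(u)\le L\,V_T(r)\qquad\text{for all }u\in\mathcal K\cap B(x_1,r).$$

The proof replaces the inequality of Zhang and Sra (2016) by Lemma 1 below. For $s>s'\ge0$, regard $\ell$ as a smooth function of $(s^2,s'^2)$ and set

$$A(s,s')=\frac{\partial\ell}{\partial(s^2)},\qquad B(s,s')=-\frac{\partial\ell}{\partial(s'^2)}.$$

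Both are positive, by (6) in Appendix A.

**Lemma 1.** *Suppose that Assumption 3 holds, and let $s>s'\ge0$. Let $x,u\in\mathcal M$, let $g\in T_x\mathcal M$ with $\|g\|\le1$, and put $y=\exp_x(-\eta(s,s')g)$. Then*
$$\langle-g,\exp_x^{-1}u\rangle\le\ell(s,s')+A(s,s')\big(d^2(x,u)-s^2\big)-B(s,s')\big(d^2(y,u)-s'^2\big).$$

The numbers $s$ and $s'$ need not be related to the actual distances. The lemma says that a first-order expansion at one right triangle bounds every triangle with the same step size, on every admissible manifold. It holds because the squared distance along a geodesic obeys a differential inequality whose right-hand side is jointly concave.

*Proof of Theorem 2.* Write $d_t=d(x_t,u)$, $A_t=A(s_t,s_{t+1})$ and $B_t=B(s_t,s_{t+1})$. By Proposition 1(i), the maximizer is interior in $s_2,\dots,s_T$. Its optimality conditions are therefore

$$A_t=B_{t-1}\qquad(2\le t\le T).\tag{4}$$

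Combine the subgradient inequality with Lemma 1 for $g=g_t/L$. Since $B_t>0$ and projection does not increase the distance to $u$,

$$\frac{f_t(x_t)-f_t(u)}L\le\ell(s_t,s_{t+1})+A_t(d_t^2-s_t^2)-B_t(d_{t+1}^2-s_{t+1}^2).$$

By (4), the sum over $t$ telescopes:

$$\frac{\mathrm{Reg}_T(u)}L\le V_T(r)+A_1(d_1^2-r^2)-B_Td_{T+1}^2\le V_T(r).\qquad\square$$

To pass from a radius to a diameter, we start at a circumcenter and use Jung's theorem (see Lang and Schroeder, 1997). Appendix B includes a short proof.

**Lemma 2.** *Under Assumptions 2 and 3, there are $p\in\mathcal K$ and $r\le D/\sqrt2$ with $\mathcal K\subseteq B(p,r)$. If $\mathcal M=\mathbb H^n_\kappa$, one can also ensure $\cosh^2(kr)\le\cosh(kD)$.*

## 5 REGRET LOWER BOUNDS FOR ALL FIRST-ORDER ALGORITHMS

Fukushima et al. (2026, Lemma 2), following Criscitiello and Boumal (2023), make the subgradient inequality tight at the cost of a factor $\sqrt2$ in the Lipschitz constant. An exact result requires removing that factor.

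**Lemma 3.** *Let $\mathcal M$ be a Hadamard manifold, $x,u\in\mathcal M$ and $g\in T_x\mathcal M$. There is a g-convex, $\|g\|$-Lipschitz function $f$ on $\mathcal M$ with $f(x)=0$, $g\in\partial f(x)$ and $f(u)=\langle g,\exp_x^{-1}u\rangle$.*

This reduces the problem to a game of directions. A *direction strategy* draws a hidden random point $u$ before play begins. In round $t$ it sees $x_t$ and announces a vector $\xi_t\in T_{x_t}\mathcal M$ with $\|\xi_t\|\le1$. The player observes only these vectors. The strategy *guarantees* $v$ if every randomized player has

$$\mathbb E\sum_{t=1}^T\langle\xi_t,\exp_{x_t}^{-1}u\rangle\ge v.$$

We call the $t$-th summand the *payoff* of round $t$.

**Proposition 2.** *If a direction strategy with $u\in\mathcal K$ guarantees $v$ against players in $\mathcal K$, then $\mathcal R_T(\mathcal M,\mathcal K)\ge Lv$.*

### 5.1 The Exact Minimax Regret

**Theorem 3** (Main theorem)**.** *For all $T\ge1$, $\kappa<0$ and $D,L>0$,*
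$$\mathcal R_T^*=L\,V_T\big(D/\sqrt2\big).$$
*More precisely:*

*(i) On every instance satisfying Assumptions 1–3, R-OGD started at a circumcenter of $\mathcal K$, with the schedule of Theorem 2 for $r=D/\sqrt2$, has regret at most this value.*

*(ii) For every $\varepsilon>0$, there is a pair $(\mathcal M,\mathcal K)$ satisfying Assumptions 2 and 3 on which one adversary forces expected regret at least $LV_T(D/\sqrt2)-\varepsilon$ against every first-order algorithm, deterministic or randomized.*

Part (i) follows from Theorem 2 and Lemma 2. For part (ii), both of those results must be tight at once, and they ask for different geometries. Theorem 2 is tight when the triangles $x_t,x_{t+1},u$ are hyperbolic. Lemma 2 is tight when different candidates for $u$ span flat right angles at the center.

We meet both requirements by alternating two operations $T$ times. A warped product attaches a hyperbolic right triangle to every current candidate. A Riemannian product of many copies then places the copies at flat right angles and hides which one contains $u$. Appendix D gives the construction.

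### 5.2 Hyperbolic Space

**Theorem 4.** *Let $\mathcal K=B(p,r)\subset\mathbb H^n_\kappa$ with $n\ge\max\{T,2\}$. The minimax regret of deterministic first-order algorithms on $\mathcal K$ equals $LV_T(r)$. R-OGD with a predetermined schedule attains it only if $x_1=p$ and $\alpha_1,\dots,\alpha_{T-1}$ are the step sizes of Theorem 2.*

The last step size does not affect the regret. By Proposition 1(i), no constant or decreasing schedule is optimal on this ball when $T\ge3$.

Now define $r_D$ by $\cosh^2(kr_D)=\cosh(kD)$. Since $\cosh^2a>\cosh(\sqrt2a)$ for $a>0$, we have $r_D<D/\sqrt2$. By Lemma 2, Theorem 2 and Proposition 1(ii), every feasible set of diameter $D$ in any $\mathbb H^n_\kappa$ has minimax regret at most $LV_T(r_D)<\mathcal R_T^*$.

Moreover, $r_D=D/2+O(1/k)$, and Theorem 5 below applies to balls of radius $D/2$ with $n\to\infty$. Hence, as $\zeta\to\infty$ and $T/\zeta\to\infty$,

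$$\sup_{n,\ \mathcal K\subset\mathbb H^n_\kappa}\mathcal R_T(\mathbb H^n_\kappa,\mathcal K)\sim12^{-1/2}DL\sqrt{\zeta T},\qquad \mathcal R_T^*\sim18^{-1/4}DL\sqrt{\zeta T}.$$

The ratio of the two constants is $2^{3/4}$.

### 5.3 Negatively Curved Manifolds of Fixed Dimension

The dimensions in Theorems 3 and 4 grow with $T$. The next result shows that $V_T$ also governs fixed dimensions. It needs neither symmetry nor a lower curvature bound.

**Theorem 5.** *Let $\mathcal M$ be a Hadamard manifold of dimension $n\ge2$ with sectional curvature at most $\kappa$. Let $\mathcal K\supseteq B(p,r)$ be compact and g-convex. Then, for every $T\ge1$,*
$$\mathcal R_T(\mathcal M,\mathcal K)\ge c_nL\,V_T(r),$$
*where $c_2=\frac18$ and, for $n\ge3$,*
$$c_n=\sqrt{1-\frac2n}\,\Big(\frac{\pi(n-1)}2\Big)^{-\frac1{2(n-2)}}.$$
*These constants satisfy $c_n\ge\frac18$ and $c_n=1-O(\log n/n)$.*

**Corollary 1.** *On every such manifold, a ball $\mathcal K$ of diameter $D$ satisfies*
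$$\mathcal R_T(\mathcal M,\mathcal K)\ge\tfrac1{48}DL\min\{T,\sqrt{\zeta T}\}.$$

Taking $\mathcal M=\mathbb H^2_\kappa$ extends the lower bound of Theorem 1 from R-OGD to all first-order algorithms.

### 5.4 Comparison with Full Information

**Corollary 2.** *With full-information feedback, the minimax regret over Assumptions 1–3 is $DL\sqrt{T/2}$. Thus, with $r=D/\sqrt2$, first-order feedback multiplies the minimax regret by exactly $V_T(r)/(r\sqrt T)$. This factor exceeds one for all $T\ge2$ and tends to $\sqrt{\bar\zeta}$ as $T\to\infty$.*

## 6 CONCLUSION AND DISCUSSION

Given a lower curvature bound and a diameter, the first-order game has value $LV_T(D/\sqrt2)$ at every horizon. R-OGD needs no modification other than its step sizes to attain this value. The instances that force it combine hyperbolic triangles along the player's trajectory with flat angles between the possible comparators.

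Two limits of the results should be noted. First, the supremum in Theorem 3 is approached by manifolds of growing dimension. In a fixed dimension we determine the value on hyperbolic balls only up to the factor $c_n$. Second, the lower bounds for randomized players use the fact that the protocol lets $f_t$ depend on $x_t$. They make no claim about randomized players facing losses fixed in advance.

# Supplementary Materials

Multiplying distances by $k$ and losses by $k/L$ reduces every statement to the case $\kappa=-1$, $L=1$. We use this normalization throughout and write $\zeta(s)=s\coth s$. The partial fraction expansion of $\coth$ gives

$$\zeta(s)=1+\sum_{j\ge1}\frac{2s^2}{s^2+\pi^2j^2}.\tag{5}$$

The function $s/\sinh s$ is decreasing, and we give it the value $1$ at $s=0$.

## A PROOF OF PROPOSITION 1

**(i)** Suppose that a maximizer has two equal consecutive entries. Deleting one of them leaves the sum unchanged. Let $s$ be the last positive entry, and insert a small $\varepsilon>0$ after it. This replaces $\ell(s,0)=s$ by

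$$\ell(s,\varepsilon)+\ell(\varepsilon,0)=s+\varepsilon-O(\varepsilon^2)>s,$$

a contradiction. Hence the maximizer is strictly decreasing, and (4) holds.

Let $\eta=\eta(s,s')$. Then

$$\sqrt{\sinh^2s-\sinh^2s'}=\cosh s'\sinh\eta=\cosh s\tanh\eta.$$

Differentiating $\ell=\frac s{\sinh s}\sqrt{\sinh^2s-\sinh^2s'}$ gives

$$A(s,s')=\frac{1+\frac{\zeta'(s)}s\sinh^2\eta}{\sinh2\eta},\qquad B(s,s')=\frac{\zeta(s)/\zeta(s')}{\sinh2\eta}=\frac s{\sinh s}\cdot\frac{\sinh s'}{s'}\cdot\frac1{2\sinh\eta}.\tag{6}$$

By (5), $\zeta'(s)/s$ is positive and decreasing. So is $\zeta'(s)/\sinh s$, and therefore $\zeta(s)$ is a concave function of $\cosh s$.

Fix $2\le t\le T$ and put $s=s_t$. For $\eta>0$, define $\sigma$ by $\cosh\sigma=\cosh s\cosh\eta$, and let $\beta(\eta)=B(\sigma,s)$. The last expression in (6) shows that $\beta$ is strictly decreasing. Concavity gives

$$\frac{\zeta(\sigma)}{\zeta(s)}\le1+\frac{\zeta'(s)}s(\cosh\eta-1)<1+\frac{\zeta'(s)}s\sinh^2\eta.$$

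Taking $\eta=\eta_t$ and using (6) and (4), we obtain

$$\beta(\eta_t)<A(s_t,s_{t+1})=B(s_{t-1},s_t)=\beta(\eta_{t-1}).$$

Thus $\eta_t>\eta_{t-1}$.

**(ii)** The function $\ell$ is strictly increasing in its first argument, so $V_T$ is strictly increasing. Also $\sinh s'/\sinh s\le s'/s$, strictly when $0<s'<s$. Hence $\ell(s,s')\ge\sqrt{s^2-s'^2}$, with the same strictness. Now take $s_t^2=r^2(T+1-t)/T$.

**(iii)** The function $\zeta(s)$ increases and $\zeta(s)/s$ decreases. So $\frac sr\zeta(r)\le\zeta(s)\le\zeta(r)$ on $[0,r]$, which gives the bounds on $\bar\zeta$.

Let $\Theta(s)=\int_0^s2\sigma^2\coth\sigma\,d\sigma$, so that $\Theta(r)=r^2\bar\zeta$. Since $\sigma/\sinh\sigma$ decreases,

$$\ell(s,s')^2=\frac{s^2}{\sinh^2s}\int_{s'}^s2\sinh\sigma\cosh\sigma\,d\sigma\le\Theta(s)-\Theta(s').$$

The Cauchy–Schwarz inequality gives $V_T(r)\le\sqrt{T\Theta(r)}$. The bound $V_T(r)\le rT$ follows from $\ell(s,s')\le s$.

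For the lower bound, put $\Delta=\Theta(r)/T$. Define $s_t$ by $\Theta(s_t)=j\Delta$, where $j=T+1-t$. The ratio $\Theta(s)/s^2$ is increasing, so $\Delta/s_t^2\le\bar\zeta/j$. For $t<T$,

$$\Delta=\int_{s_{t+1}}^{s_t}2\sigma^2\coth\sigma\,d\sigma\le s_t^2\log\frac{\sinh^2s_t}{\sinh^2s_{t+1}}.$$

This gives the first inequality below, which is trivial for $t=T$:

$$\ell(s_t,s_{t+1})^2\ge s_t^2\big(1-e^{-\Delta/s_t^2}\big)\ge\frac\Delta{1+\Delta/s_t^2}\ge\frac{j\Delta}{j+\bar\zeta}.$$

Take square roots and sum over $t$. $\square$

## B PROOF OF LEMMAS 1 AND 2

*Proof of Lemma 1.* For fixed $x,u,g$ and $s$, both sides are continuous in $s'\in[0,s)$. We may therefore assume $s'>0$. Write $\eta=\eta(s,s')$.

**Step 1: a concave differential inequality.** Let $v(\tau)=d^2(\exp_x(-\tau g),u)$. Then

$$v(0)=d^2(x,u),\qquad v(\eta)=d^2(y,u),\qquad -\tfrac12v'(0)=\langle-g,\exp_x^{-1}u\rangle.$$

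Wherever $v>0$, (F2) and $\|g\|\le1$ give

$$v''\le2\zeta(\sqrt v)-\frac{\zeta(\sqrt v)-1}{2v}(v')^2=H(v,v'),$$

where, by (5),

$$H(v,p)=2+\sum_{j\ge1}\frac{4v-p^2}{v+\pi^2j^2}.$$

Where $v=0$, we have $v'=0$ and $v''=2\|g\|^2\le H(0,0)$. So $v''\le H(v,v')$ everywhere.

The $j$-th summand of $H$ equals

$$4-\frac{4\pi^2j^2+p^2}{v+\pi^2j^2}.$$

A squared norm divided by a positive affine function is convex. Hence $H$ is jointly concave on $[0,\infty)\times\mathbb R$. It is also smooth and increasing in $v$.

**Step 2: comparison with a right triangle.** Define $\bar v$ by

$$\cosh\sqrt{\bar v(\tau)}=\cosh s'\cosh(\eta-\tau).$$

This is the squared distance to a point along a unit-speed geodesic of $\mathbb H^2_{-1}$, so $\bar v''=H(\bar v,\bar v')$. It satisfies $\bar v(0)=s^2$, $\bar v(\eta)=s'^2$ and $-\frac12\bar v'(0)=\ell(s,s')$.

By concavity, $E=v-\bar v$ satisfies

$$E''\le aE+bE',\qquad a=\partial_vH(\bar v,\bar v')\ge0,\quad b=\partial_pH(\bar v,\bar v').$$

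Let $(P,Q)$ solve the linear system

$$P'=-aQ,\qquad Q'=-P-bQ,\qquad P(\eta)=1,\quad Q(\eta)=0.$$

We claim that $Q>0$ on $[0,\eta)$. Let $\tau_0$ be the infimum of those $\tau\in[0,\eta]$ for which $P>0$ on $[\tau,\eta]$. The function $Qe^{\int b}$ vanishes at $\eta$ and has derivative $-Pe^{\int b}$, so $Q>0$ on $[\tau_0,\eta)$. Hence $P'\le0$ there, and $P(\tau_0)\ge1$. By continuity $\tau_0=0$, which proves the claim.

It follows that

$$(PE+QE')'=Q(E''-aE-bE')\le0,$$

and so $E(\eta)\le P(0)E(0)+Q(0)E'(0)$. Rearranging gives

$$\langle-g,\exp_x^{-1}u\rangle\le\ell(s,s')+\tilde A\big(d^2(x,u)-s^2\big)-\tilde B\big(d^2(y,u)-s'^2\big),\tag{7}$$

where $\tilde A=P(0)/(2Q(0))$ and $\tilde B=1/(2Q(0))$. These constants depend only on $(s,s')$.

**Step 3: identifying the constants.** The right triangle with sides $s,s',\eta$ is nondegenerate. So, for all $(\sigma,\sigma')$ near $(s,s')$, there is a triangle $x,y,u$ in $\mathbb H^2_{-1}$ with

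$$d(x,y)=\eta,\qquad d(x,u)=\sigma,\qquad d(y,u)=\sigma',$$

whose angle $\theta$ at $x$ is acute. The law of sines gives $\sinh\sigma\sin\theta\le\sinh\sigma'$, and hence $\sigma\cos\theta\ge\ell(\sigma,\sigma')$. Applying (7) to this triangle yields

$$\ell(\sigma,\sigma')\le\ell(s,s')+\tilde A(\sigma^2-s^2)-\tilde B(\sigma'^2-s'^2).$$

This holds on a neighborhood of $(s,s')$, with equality at $(s,s')$. The derivatives of the two sides therefore agree there. Thus $\tilde A=A(s,s')$ and $\tilde B=B(s,s')$. $\square$

*Proof of Lemma 2.* Let $p$ minimize $\Phi(x)=\max_{u\in\mathcal K}d^2(x,u)$ over $\mathcal K$, and put $r^2=\Phi(p)$. Let $F$ be the compact set of points of $\mathcal K$ at distance $r$ from $p$, and fix $u\in F$. By Danskin's formula, the right derivative of $\Phi$ at $p$ along the geodesic to $u$ is

$$\max_{u'\in F}\ -2\langle\exp_p^{-1}u,\exp_p^{-1}u'\rangle.$$

This derivative is nonnegative, so some $u'\in F$ makes an angle of at least $\pi/2$ with $u$ at $p$. By (F3), $D^2\ge2r^2$. In hyperbolic space, the law of cosines gives $\cosh D\ge\cosh^2r$. $\square$

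## C PROOF OF PROPOSITION 2

*Proof of Lemma 3.* Let $\gamma(\tau)=\exp_x(\tau\exp_x^{-1}u)$, and define

$$f(y)=\min_{0\le\tau\le1}\Big\{\tau\langle g,\exp_x^{-1}u\rangle+\|g\|\,d(y,\gamma(\tau))\Big\}.$$

By (F1), the expression in braces is jointly convex in $(y,\tau)$, so $f$ is g-convex. As a minimum of $\|g\|$-Lipschitz functions, $f$ is $\|g\|$-Lipschitz. Since $\exp_x^{-1}$ is 1-Lipschitz,

$$\|g\|\,d(y,\gamma(\tau))\ge\langle g,\exp_x^{-1}y-\tau\exp_x^{-1}u\rangle.$$

Hence $f(y)\ge\langle g,\exp_x^{-1}y\rangle$ for all $y$. Taking $\tau=0$ and $\tau=1$ shows that equality holds at $y=x$ and at $y=u$. $\square$

*Proof of Proposition 2.* The adversary runs the direction strategy. In round $t$, it plays the loss given by Lemma 3 for $(x_t,u,-\xi_t)$ and reports $g_t=-\xi_t$. The observed value is always zero, so the feedback consists of $\xi_t$ alone. Finally, $f_t(x_t)-f_t(u)=\langle\xi_t,\exp_{x_t}^{-1}u\rangle$. $\square$

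## D PROOF OF THEOREM 3

Only the lower bound remains. We first record the properties of the warped product.

**Lemma 4.** *Let $\mathcal N$ be a point or a Hadamard manifold with curvature in $[-1,0]$. Let $\mathcal W=\mathbb R\times\mathcal N$, with the metric $da^2+\cosh^2a\ g_{\mathcal N}$.*

*(i) The manifold $\mathcal W$ is Hadamard, with curvature in $[-1,0]$.*

*(ii) For $y=(a,z)$ and $\hat u=(0,u)$, we have $\cosh d_{\mathcal W}(y,\hat u)=\cosh a\,\cosh d_{\mathcal N}(z,u)$.*

*(iii) Let $\xi\in T_z\mathcal N$ with $\|\xi\|\le1$, and define its lift $\hat\xi=(-\tanh a,\ \xi/\cosh^2a)\in T_y\mathcal W$. Then $\|\hat\xi\|\le1$, and for all $u\in\mathcal N$,*
$$\langle\hat\xi,\exp_y^{-1}\hat u\rangle\ge\langle\xi,\exp_z^{-1}u\rangle.$$

*Proof.* (i) The manifold is simply connected. It is complete because its metric dominates the product metric. By the curvature formula for warped products (Bishop and O'Neill, 1969), each sectional curvature of $\mathcal W$ is a convex combination of $-1$ and a number

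$$\frac{K-\sinh^2a}{\cosh^2a},$$

where $K$ is a sectional curvature of $\mathcal N$. Only $-1$ occurs if $\dim\mathcal N=1$. For $K\in[-1,0]$, the displayed number lies in $[-1,0]$.

(ii) The claim is trivial when $\mathcal N$ is a point. Otherwise, recall that $\mathbb R^2$ with the metric $da^2+\cosh^2a\,d\tau^2$ is the hyperbolic plane in Fermi coordinates. The map $(a,z)\mapsto(a,d_{\mathcal N}(z,u))$ from $\mathcal W$ to this plane is 1-Lipschitz. In the other direction, let $\gamma$ be a unit-speed geodesic with $\gamma(0)=u$ passing through $z$. Then $(a,\tau)\mapsto(a,\gamma(\tau))$ preserves lengths. So $d_{\mathcal W}(y,\hat u)$ equals the hyperbolic distance from $(a,d_{\mathcal N}(z,u))$ to $(0,0)$. The hyperbolic Pythagorean theorem gives the formula.

(iii) We have $\|\hat\xi\|^2=\tanh^2a+\|\xi\|^2/\cosh^2a\le1$. Put $\rho=d_{\mathcal N}(z,u)$ and $\hat\rho=d_{\mathcal W}(y,\hat u)\ge\rho$. Write $\langle\xi,\exp_z^{-1}u\rangle=c\rho$ with $|c|\le1$. Differentiating (ii) along $\hat\xi$ gives

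$$\langle\hat\xi,\exp_y^{-1}\hat u\rangle=\frac{\hat\rho}{\sinh\hat\rho}\cdot\frac{\sinh^2a\cosh\rho+c\sinh\rho}{\cosh a}.$$

If $c\ge0$, we use $\cosh\rho\ge c\sinh\rho$. The right-hand side is then at least

$$c\,\frac{\hat\rho}{\sinh\hat\rho}\cosh a\sinh\rho=c\,\zeta(\hat\rho)\tanh\rho\ge c\,\zeta(\rho)\tanh\rho=c\rho.$$

If $c<0$, we drop the term $\sinh^2a\cosh\rho$ and use $\frac{\hat\rho}{\sinh\hat\rho\,\cosh a}\le\frac\rho{\sinh\rho}$. This again gives the lower bound $c\rho$. $\square$

The next lemma is the construction. Its players may choose points anywhere in the manifold, provided that each player stays in some bounded set. This proviso only ensures that the expectations exist.

**Lemma 5.** *Let $T\ge0$, $s_1>\dots>s_{T+1}=0$ and $\varepsilon>0$. There are a Hadamard manifold $\mathcal M$ with curvature in $[-1,0]$, a point $o\in\mathcal M$ and a finite set $U\subset\mathcal M$ such that:*

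*(a) every point of $U$ is at distance $s_1$ from $o$, and $\operatorname{diam}U=\sqrt2s_1$;*

*(b) some $T$-round direction strategy with hidden point in $U$ guarantees $\sum_{t=1}^T\ell(s_t,s_{t+1})-\varepsilon$.*

*Proof.* We use induction on $T$. For $T=0$, take a single point.

Let $T\ge1$. Apply the induction hypothesis to $s_2,\dots,s_{T+1}$ and $\varepsilon/3$. This gives $(\mathcal N,o',U')$ and a strategy with hidden point $u'\in U'$, which we call the inner strategy. Write $\ell_1=\ell(s_1,s_2)$ and $\eta=\eta(s_1,s_2)$.

**The manifold.** Let $\mathcal W$ be the warped product of Lemma 4, and let $b=(\eta,o')$. By Lemma 4(ii), every point of $\{0\}\times U'$ is at distance $s_1$ from $b$. Differentiating that formula in $a$ gives

$$\langle-\partial_a,\exp_b^{-1}(0,u')\rangle=\frac{s_1}{\sinh s_1}\sinh\eta\cosh s_2=\ell_1.$$

Hence the continuous vector field $m(y)=\mathbb E[\exp_y^{-1}(0,u')]$ satisfies $\|m(b)\|\ge\ell_1$. Choose $\delta>0$ such that

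$$\|m(y)\|\ge\ell_1-\varepsilon/3\qquad\text{whenever }d(y,b)\le\delta.$$

Put $h=1+s_1^2/\delta^2$, and fix an integer $N\ge\max\{2,\,3hs_1/\varepsilon\}$.

Let $\mathcal M=\mathcal W^N$ be the Riemannian product, and let $o=(b,\dots,b)$. Consider orthonormal tangent vectors $X=(X_i)$ and $Y=(Y_i)$. Their sectional curvature is $\sum_iK_i\|X_i\wedge Y_i\|^2$, where $K_i\in[-1,0]$ and $\sum_i\|X_i\wedge Y_i\|^2\le1$. So $\mathcal M$ is Hadamard, with curvature in $[-1,0]$.

Let $U$ consist of the points obtained from $o$ by replacing one coordinate with an element of $\{0\}\times U'$. Each is at distance $s_1$ from $o$. Two such points are at distance $\sqrt2s_1$ if they modify different coordinates. They are at distance at most $\sqrt2s_2$ if they modify the same one. This proves (a).

**The hidden point.** Draw $J$ uniformly from $\{1,\dots,N\}$, independently of the inner strategy. Let $u$ have coordinate $J$ equal to $(0,u')$ and all other coordinates equal to $b$.

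**Round 1.** Suppose that $x_1=(y_1,\dots,y_N)$, and let $w=\mathbb E[\exp_{x_1}^{-1}u\mid x_1,J]$. Its $J$-th component is $m(y_J)$, and its other components are $\exp_{y_i}^{-1}b$. Announce $\xi_1=w/\|w\|$, or $\xi_1=0$ if $w=0$. This vector depends only on $(x_1,J)$. The conditional expected payoff is

$$\|w\|=\Big(\|m(y_J)\|^2+\sum_{i\ne J}d^2(y_i,b)\Big)^{1/2}.$$

Call an index $i$ *far* if $d(y_i,b)>\delta$. If more than $h$ indices are far, then $\|w\|\ge\delta\sqrt{h-1}=s_1\ge\ell_1$ for every $J$. Otherwise, $J$ is far with probability at most $h/N$, because it is independent of $x_1$. When $J$ is not far, $\|w\|\ge\ell_1-\varepsilon/3$. In both cases, the expected payoff is at least

$$\ell_1-\frac\varepsilon3-\frac{hs_1}N\ge\ell_1-\frac{2\varepsilon}3.$$

**Rounds $t\ge2$.** Let $(a_t,z_t)$ be the $J$-th coordinate of $x_t$. Submit $z_t$ to the inner strategy and receive $\xi_t'$. Announce the vector $\xi_t$ whose $J$-th component is the lift of $\xi'_t$ and whose other components are zero. By Lemma 4(iii), $\|\xi_t\|\le1$ and

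$$\langle\xi_t,\exp_{x_t}^{-1}u\rangle\ge\langle\xi_t',\exp_{z_t}^{-1}u'\rangle.$$

The lift does not depend on $u'$. Therefore $z_t$ is a function of $\xi_2',\dots,\xi_{t-1}'$, the index $J$ and the player's random seed. The last two are independent of the randomness of the inner strategy. So $z_2,\dots,z_T$ are the moves of a randomized player in the inner game, and they stay in a bounded set.

By the induction hypothesis, rounds $2,\dots,T$ have total expected payoff at least $\sum_{t\ge2}\ell(s_t,s_{t+1})-\varepsilon/3$. Adding round 1 proves (b). $\square$

*Proof of Theorem 3(ii).* Apply Lemma 5 to a maximizer in (2) with $r=D/\sqrt2$. This sequence is strictly decreasing by Proposition 1(i), and $\operatorname{diam}U=D$.

Let $\mathcal K$ be the closed g-convex hull of $U$. Balls are closed and g-convex, so $\mathcal K\subseteq B(u,D)$ for each $u\in U$. Hence, for each $x\in\mathcal K$, the ball $B(x,D)$ contains $U$ and therefore contains $\mathcal K$. Thus $\mathcal K$ has diameter $D$. It is compact because it is closed and bounded.

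Proposition 2 now gives $\mathcal R_T(\mathcal M,\mathcal K)\ge V_T(D/\sqrt2)-\varepsilon$, with an adversary that does not depend on the algorithm. $\square$

## E PROOF OF THEOREM 4

Theorem 2 gives the upper bound. For the lower bound, we use the hyperboloid model in $\mathbb R^{1,n}$, with Lorentz form $\langle\cdot,\cdot\rangle$ and $p=e_0$. If $\rho=d(x,u)$, then

$$\cosh\rho=-\langle x,u\rangle,\qquad\exp_x^{-1}u=\frac\rho{\sinh\rho}(u-x\cosh\rho).$$

Let $(s_t)$ be a maximizer in (2), and put $\delta_t=\sqrt{\sinh^2s_t-\sinh^2s_{t+1}}$. We simulate the deterministic player and choose orthonormal vectors $e_1,\dots,e_T\in e_0^\perp$, one per round. Define

$$m_t=e_0\cosh r+\sum_{i<t}\delta_ie_i,\qquad c_t=\frac{m_t}{\cosh s_t}.$$

Since $\langle m_t,m_t\rangle=-\cosh^2s_t$, each $c_t$ is a point of hyperbolic space.

In round $t$, project $x_t$ onto the orthogonal complement of $e_0,\dots,e_{t-1}$. This subspace is nonzero because $n\ge T$. Choose a unit vector $e_t$ in it such that the projection is a nonpositive multiple of $e_t$. Then $\langle x_t,e_t\rangle\le0$, and $\langle x_t,e_i\rangle=0$ for all $i>t$. Define $\rho_t$ by

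$$\cosh\rho_t=-\langle x_t,m_{t+1}\rangle\ge-\langle x_t,m_t\rangle=\cosh s_t\cosh d(x_t,c_t).\tag{8}$$

The vector $w_t=m_{t+1}-x_t\cosh\rho_t$ is tangent at $x_t$. Its squared norm is $\sinh^2\rho_t-\sinh^2s_{t+1}>0$. Report the value $0$ and the subgradient $g_t=-w_t/\|w_t\|$.

After round $T$, set $u=m_{T+1}$, which is at distance $r$ from $p$. Define $f_t$ by Lemma 3 for $(x_t,u,g_t)$. These losses reproduce the simulated feedback, so the player makes the same moves against them.

The vector $u-m_{t+1}$ is orthogonal to both $x_t$ and $w_t$. Hence $d(x_t,u)=\rho_t$, and

$$f_t(x_t)-f_t(u)=\frac{\rho_t}{\sinh\rho_t}\|w_t\|=\ell(\rho_t,s_{t+1})\ge\ell(s_t,s_{t+1}).$$

Summing gives $\mathrm{Reg}_T\ge V_T(r)$.

By (8), the inequality is strict unless $x_t=c_t$ for all $t\le T$. An optimal R-OGD must therefore start at $c_1=p$ and visit $c_2,\dots,c_T$. For $t<T$, we have $\cosh d(p,c_{t+1})=\cosh r/\cosh s_{t+1}<\cosh r$. So $c_{t+1}$ is interior to $\mathcal K$ and the projection is inactive. Since $\|g_t\|=1$, it follows that $\alpha_t=d(c_t,c_{t+1})$. Finally,

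$$\cosh d(c_t,c_{t+1})=-\langle c_t,c_{t+1}\rangle=\frac{\cosh s_t}{\cosh s_{t+1}},$$

so $\alpha_t=\eta(s_t,s_{t+1})$. $\square$

## F PROOF OF THEOREM 5 AND COROLLARIES 1 AND 2

The adversary reports a noisy direction toward $u$. The next lemma bounds the information in one report. It follows from a known bound on the von Mises–Fisher concentration parameter (Tanabe et al., 2007), which we reprove.

**Lemma 6.** *Let $n\ge2$, let $e\in\mathbb R^n$ be a unit vector, and let $0\le\epsilon<1$. The von Mises–Fisher law with mean $\epsilon e$ has relative entropy at most $-\frac n2\log(1-\epsilon^2)$ with respect to the uniform law on the unit sphere.*

*Proof.* For $\lambda\ge0$, consider the density $e^{\lambda\langle\xi,e\rangle}/Z(\lambda)$ with respect to the uniform law. Its mean is $a(\lambda)e$, where $a=Z'/Z$ increases from $0$ to $1$.

The function $x\mapsto Z(\|x\|)$ equals its own Laplacian, so $Z''+\frac{n-1}\lambda Z'=Z$. Equivalently, $a'=1-a^2-(n-1)a/\lambda$. For $\phi=na-\lambda(1-a^2)$, this gives

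$$\phi'=2a^2-\Big(2a+\frac{n-1}\lambda\Big)\phi.$$

Thus $\lambda^{n-1}Z^2\phi$ is nondecreasing and vanishes at $0$. Hence $\phi\ge0$, that is, $\lambda\le na/(1-a^2)$.

The relative entropy is $\lambda a-\log Z$, and its derivative with respect to $a$ is $\lambda$. Integrating from $a=0$ to $a=\epsilon$ proves the claim. $\square$

*Proof of Theorem 5.* Fix $0<q<n-1$. Let $\psi$ be the angle between a uniformly random unit vector of $\mathbb R^n$ and a fixed one, and put

$$\mu=\mathbb E[\sin^{-q}\psi]=\frac{\int_0^\pi\sin^{n-2-q}\psi\,d\psi}{\int_0^\pi\sin^{n-2}\psi\,d\psi}\in[1,\infty).$$

Let $(s_t)$ be a maximizer in (2), and define

$$\epsilon_t=\sqrt{\frac qn}\ \frac{\ell(s_t,s_{t+1})}{s_t}<1.$$

**The strategy.** Draw $\omega$ uniformly from the unit sphere of $T_p\mathcal M$, and set $u=\exp_p(r\omega)$. In round $t$, let $e_t$ be the unit vector at $x_t$ pointing to $u$, chosen arbitrarily if $x_t=u$. Draw $\xi_t$ from the von Mises–Fisher law with mean $\epsilon_te_t$. The expected payoff of round $t$ is $\epsilon_t\,\mathbb E\,d(x_t,u)$. By conditioning on the player's seed, we may assume that the player is deterministic.

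**Information.** Fix $t\le T$. Let $\mathsf P$ be the law of $(\omega,\xi_1,\dots,\xi_{t-1})$. Let $\mathsf Q$ be the corresponding law when each $\xi_i$ is instead uniform on the unit sphere at $x_i$. By the chain rule and Lemma 6,

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le-\frac n2\sum_{i<t}\log(1-\epsilon_i^2)\le q\sum_{i<t}\log\frac{\sinh s_i}{\sinh s_{i+1}}=q\log\frac{\sinh r}{\sinh s_t}.\tag{9}$$

The second inequality uses $-\log(1-\beta x)\le-\beta\log(1-x)$ with $\beta=q/n\le1$.

**Distance.** Let $\psi_t$ be the angle between $\omega$ and $\exp_p^{-1}x_t$, using a fixed direction when $x_t=p$. In the hyperbolic comparison triangle, the distance from $u$ to the line through $p$ and $x_t$ is $\operatorname{arsinh}(\sinh r\sin\psi_t)$. So (F3) gives

$$\sinh d(x_t,u)\ge\sinh r\sin\psi_t.\tag{10}$$

Under $\mathsf Q$, the point $x_t$ is independent of $\omega$, so $\mathbb E_{\mathsf Q}[\sin^{-q}\psi_t]=\mu$. We apply the variational inequality

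$$\mathbb E_{\mathsf P}[h]\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}[e^h]$$

(Boucheron et al., 2013, Section 4.9) to $h=-q\log\sin\psi_t$. Together with (9) and (10), it yields

$$\mathbb E\log\sinh d(x_t,u)\ge\log\big(\mu^{-1/q}\sinh s_t\big)\ge\log\sinh\big(\mu^{-1/q}s_t\big).$$

Since $\log\sinh$ is concave and increasing, $\mathbb E\,d(x_t,u)\ge\mu^{-1/q}s_t$. The strategy therefore guarantees $\sqrt{q/n}\,\mu^{-1/q}\,V_T(r)$, and Proposition 2 applies.

**Constants.** For $n=2$, take $q=1/2$. Since $\sin\psi\ge2\psi/\pi$ on $[0,\pi/2]$, we have $\mu\le2$. The factor is then at least $1/8$.

For $n\ge3$, take $q=n-2$. The integrals $I_j=\int_0^\pi\sin^j\psi\,d\psi$ satisfy $I_j^2\ge I_jI_{j+1}=2\pi/(j+1)$. Hence $\mu=\pi/I_{n-2}\le\sqrt{\pi(n-1)/2}$, which gives the stated $c_n$. Finally, $\pi(n-1)/2\le\pi^{n-2}$ implies $c_n\ge(3\pi)^{-1/2}>1/8$. $\square$

*Proof of Corollary 1.* Take $r=D/2$, and recall that $\zeta=\zeta(D)$. Then $\bar\zeta\ge\frac23\zeta(D/2)\ge\zeta/3$. By Proposition 1(iii) and $\sum_{j\le T}\sqrt j\ge\frac23T^{3/2}$,

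$$V_T(r)\ge\frac23rT\sqrt{\frac{\bar\zeta}{T+\bar\zeta}}\ge\frac{DT}3\sqrt{\frac\zeta{3T+\zeta}}\ge\frac D6\min\{T,\sqrt{\zeta T}\}.$$

Now apply Theorem 5 with $c_n\ge1/8$. $\square$

*Proof of Corollary 2.* Let $r=D/\sqrt2$, and let $p$ be as in Lemma 2. By Fukushima et al. (2026, Lemma 8), Follow-the-Regularized-Leader with the fixed regularizer $\frac\lambda2d^2(\cdot,p)$ satisfies

$$\mathrm{Reg}_T(u)\le\frac\lambda2d^2(u,p)+\frac T{2\lambda}.$$

For $\lambda=\sqrt T/r$, this is at most $r\sqrt T$.

For the converse, let $N\ge2$, and let $\mathcal K\subset\mathbb R^{NT}$ be the product of $T$ probability simplices in $\mathbb R^N$, scaled by $r/\sqrt T$. Its diameter is $D$. In round $t$, let $j_t$ index a smallest coordinate in the $t$-th block of $x_t$, and let $f_t(x)$ be minus coordinate $j_t$ of the $t$-th block of $x$. The regret is at least $r\sqrt T(1-1/N)$. Letting $N\to\infty$ shows that the full-information value is $r\sqrt T$.

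The remaining claims follow from Theorem 3 and Proposition 1. $\square$
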